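\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{A Sharp Correlation Threshold for Stable Pure Equilibria in Fully Connected Gaussian Multi-Population Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a large system of interacting populations has a stable outcome depends on how far their interests are aligned. We consider replicator dynamics for $m$ populations with a fixed number $n\ge2$ of strategies each, pairwise interactions between all populations, and Gaussian payoffs. The two payoffs of each between-population encounter have correlation $\tau\in[-1,1]$, which may depend on $m$. We count asymptotically stable pure states; when within-population payoffs vanish, these are all the asymptotically stable equilibria. As $m\to\infty$, the probability that such a state exists tends to one if and only if $m\tau\to+\infty$, and to zero if and only if $m\tau\to-\infty$. Everywhere above the threshold, their number is $\exp(\Theta(m\tau))$ with high probability, and we determine the constant in the exponent when $\tau\to0$. In particular, every fixed positive correlation produces exponentially many stable states. Dense interaction is essential: on a regular network of degree $d=o(m)$, with high probability there is no stable pure state if $\tau\le c/d$, for a constant $c>0$. The main tool is a dimension-free lemma that turns analytic continuation of a second moment into a lower bound holding with high probability.
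\end{abstract}

\begin{IEEEkeywords}
Evolutionary game theory, correlated payoffs, polymatrix games, pure Nash equilibria, multistability, sharp threshold.
\end{IEEEkeywords}

\section{Introduction}

Firms, species and institutions adapt to many partners at once, and the payoffs of their encounters are rarely known. Random games describe what is typical of such systems~\cite{HTG}. A basic parameter is the correlation between the payoffs that two parties receive from one encounter~\cite{GF}. It equals $-1$ for pure conflict and $1$ for common interest. Common interest guarantees a pure equilibrium, because the game has a potential. We ask how much common interest is needed when there are many populations.

Song, Duong and Han~\cite{SDH} computed equilibrium and stability probabilities for two and three populations with independent Gaussian payoffs. They observed that multistability changes with the number of populations, showed that interaction structure affects stability, and proposed correlated payoffs for future study. Correlations have been considered for the expected number of interior equilibria in one population~\cite{DTH}. For large payoff tables with independent cells, Rinott and Scarsini~\cite{RS} found that the number of pure Nash equilibria vanishes, is Poisson, or diverges under negative, zero, or positive dependence between players. For pairwise interactions, the closest work concerns fixed points of partially asymmetric spin systems. Their \emph{expected} number changes from exponentially small to exponentially large at zero correlation~\cite{GRY,Hwang,GBB}, and typical counts in a related model have been studied by the replica method~\cite{replica}. Rigorous results are available for fully symmetric couplings, where equilibria are local optima~\cite{ADLO,MSS}.

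A large expected count, however, does not show that a typical game has even one equilibrium. With pairwise interactions, only $O(m^2)$ random payoffs determine the status of all $n^m$ pure states, so the independence available in~\cite{RS} is lost. Below correlation one there is no potential to maximise. To our knowledge, existence with high probability has not been proved for arbitrary positive correlation, even with two strategies, and the width of the transition has not been determined.

We answer both questions for Gaussian payoffs and any fixed number of strategies. Our results concern stable \emph{pure} states. In the absence of within-population payoffs, these are the strict Nash equilibria, and no other equilibrium is asymptotically stable. The contributions are the following.
\begin{enumerate}
\item For fully connected games, we locate the threshold for existence and for multistability over the whole range $-1\le\tau\le1$. It lies at $\tau=0$, and its width has order exactly $1/m$.
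\item For the same games, we prove that above the threshold the logarithm of the number of stable pure states has order $m\tau$ with high probability. We obtain the leading constant when $\tau\to0$.
\item For $d$-regular interaction networks, we show that the existence probability is at most $e^{-cm/d}$ whenever $\tau\le c/d$. This range includes independent payoffs.
\end{enumerate}

Section~\ref{sec:model} introduces the model. Sections~\ref{sec:full} and~\ref{sec:net} treat fully connected games and regular networks, and Section~\ref{sec:concl} concludes. Complete proofs follow in the Supplementary Material.

\section{Models and Methods}\label{sec:model}

\subsection{General setting}
There are $m$ populations, each with strategy set $[n]=\{1,\ldots,n\}$, where $n\ge2$. Write $x_{ia}$ for the frequency of strategy $a$ in population $i$, and $\beta_{ij}(a,b)$ for its payoff against strategy $b$ of population $j$. The replicator dynamics is
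\begin{equation}\label{eq:rep}
\dot x_{ia}=x_{ia}\Bigl(\pi_{ia}(x)-\sum_b x_{ib}\pi_{ib}(x)\Bigr),
\qquad
\pi_{ia}(x)=\sum_{j=1}^m\sum_{b=1}^n\beta_{ij}(a,b)x_{jb}.
\end{equation}
Throughout, stable means locally asymptotically stable in the product of simplices.

\subsection{Random payoffs}
For $i<j$ and $a,b\in[n]$, the pair $(\beta_{ij}(a,b),\beta_{ji}(b,a))$ is centred Gaussian with unit variances and correlation $\tau$. The within-population entries $\beta_{ii}(a,b)$ are $\mathcal N(0,\alpha^2)$ for a fixed $\alpha\ge0$. All these pairs and entries are independent, and they do not change in time. At $\tau=0$ and $n=2$, the choices $\alpha=1$ and $\alpha=0$ give the $m$-population versions of the generic and diversity games of~\cite{SDH}.

\subsection{Equilibrium counts}
A profile $s\in[n]^m$ is identified with a vertex of the state space. Its normalised payoffs and payoff gaps are
\[
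X_{ia}(s)=\frac1{\sqrt m}\sum_{j=1}^m\beta_{ij}(a,s_j),
\qquad
\lambda_{ia}(s)=X_{is_i}(s)-X_{ia}(s)\quad(a\ne s_i).
\]
The Jacobian eigenvalues of~\eqref{eq:rep} at $s$ are the numbers $-\sqrt m\,\lambda_{ia}(s)$, which are almost surely nonzero. For $\kappa\ge0$, put
\[
N(\kappa)=\#\{s:\lambda_{ia}(s)>\kappa\text{ for all $i$ and all }a\ne s_i\},
\qquad N=N(0).
\]
Almost surely, $N$ is the number of stable vertices. If $\alpha=0$, then~\eqref{eq:rep} is the standard replicator dynamics of an $m$-player game, for which a state is stable if and only if it is a strict Nash equilibrium~\cite[Ch.~5]{Weibull}. In that case $N$ is both the number of pure Nash equilibria and the total number of stable equilibria.

Let $M$ be the maximum of $n$ independent standard normal variables, and let $\mu=\E M>0$. For $n=2$, $\mu=1/\sqrt\pi$. Limits are taken as $m\to\infty$ with $n$ and $\alpha$ fixed. Positive constants $c,C$ depend only on $n$ and $\alpha$ unless stated otherwise, and may change from line to line.

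\section{Analytical results for fully connected games}\label{sec:full}

\subsection{Expected counts}
The first moment suggests where the transition lies. The following estimate is a version for our model of the calculations in~\cite{GRY,Hwang}.

\begin{lemma}\label{lem:mean}
Let $m$ be large. If $\tau\le0$, then $\E N\le Ce^{-cm|\tau|}$. If $\tau\ge0$ and $0\le\kappa\le4\tau^2$, then
\[
\tfrac12\mu^2m\tau-C(1+m\tau^2)\le\log\E N(\kappa)\le\tfrac12\mu^2m\tau+C .
\]
\end{lemma}

\subsection{Existence and multistability}

\begin{theorem}[Sharp correlation threshold]\label{thm:threshold}
Fix $n\ge2$, $\alpha\ge0$ and an integer $r\ge1$. For every sequence $\tau=\tau_m\in[-1,1]$,
\[
\PP(N\ge r)\to1\iff m\tau\to+\infty,
\qquad\qquad
\PP(N\ge r)\to0\iff m\tau\to-\infty .
\]
\end{theorem}

The case $r=1$ concerns existence, and $r=2$ concerns multistability among vertices. The next theorem counts the stable vertices of a typical game.

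\begin{theorem}[Typical number of stable vertices]\label{thm:count}
Fix $n\ge2$ and $\alpha\ge0$, and let $\tau=\tau_m\le1$ satisfy $m\tau\to+\infty$.
\begin{enumerate}[(i)]
\item With probability tending to one, $c\,m\tau\le\log N\le(\tfrac12\mu^2+o(1))\,m\tau$.
\item If $\tau\to0$, then $\log N/(m\tau)\to\mu^2/2$ in probability. For two strategies the limit is $1/(2\pi)$.
\item If $\tau\in(0,1]$ is fixed, there is $c_\tau>0$ with the following property for large $m$. With probability at least $1-e^{-c_\tau m}$, at least $e^{c_\tau m}$ vertices have all their Jacobian eigenvalues below $-c_\tau\sqrt m$.
\end{enumerate}
\end{theorem}

\textbf{Idea of proof:}
For small positive $\tau$ above the threshold, we obtain $\E N^2\le e^{K}(\E N)^2$ with $K=C(1+m\tau^2)$. By itself, this gives existence only with probability $e^{-K}$. Small subgraph conditioning~\cite{Janson} overcomes a bounded loss of this kind by identifying the statistics that cause it. Our argument needs no such identification and allows $K$ to grow.

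We consider the mixed second moment of the counts in two $t$-correlated copies of the game. Up to a small error, it extends holomorphically to a fixed disc around $t=1$. This forces the Hermite weights of $N$ to decay geometrically. Jensen's formula then bounds a slightly smoothed count from below, and polynomial anti-concentration removes the smoothing at a cost of $O(K\log 2K)$ in the exponent. This suffices for $\tau\le(\log m)^{-2}$. For larger $\tau$, up to a small constant, we instead repair approximate equilibria with a reserve of independent noise, adapting a technique from the perceptron model~\cite{Talagrand,NS}. Finally, a Gaussian comparison of the type introduced by Gordon and Kahane~\cite{Gordon,Kahane} carries the lower bound from one small correlation to every larger one.

\section{Effects of interaction structure}\label{sec:net}

Now place the populations on a simple undirected $d$-regular graph with $d\ge1$. Set $\beta_{ij}=0$ when $i\ne j$ are not adjacent, and sample the other blocks as before.

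\begin{theorem}[Regular networks]\label{thm:net}
There is $c=c(n,\alpha)>0$ such that, on every $d$-regular network and for every $\tau\le c/d$,
\[
\PP(N\ge1)\le e^{-cm/d}.
\]
\end{theorem}

With independent payoffs, $\E N=1$ on every such network. Nevertheless, stable vertices are absent with high probability as soon as $d=o(m)$. Graphical games with independent payoff \emph{tables} behave differently: there, logarithmic expansion already gives a Poisson limit with mean one~\cite{DDM}. The non-existence results in~\cite{DDM,PCZ} use local obstructions at vertices of small degree. Theorem~\ref{thm:net} has a global cause. A network with few edges cannot easily be distinguished from one with a negative correlation strong enough to destroy all stable vertices.

\section{Conclusion}\label{sec:concl}

In fully connected Gaussian games, a correlation of order $1/m$ separates the absence of stable pure states from their abundance. Independent payoff sampling therefore sits inside a critical window, and its predictions about these states are sensitive to very weak alignment or conflict. On regular networks of degree $d=o(m)$, a positive correlation of order at least $1/d$ is necessary.

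We have not determined the exact exponential rate for fixed $\tau>0$, a matching sufficient condition on sparse networks, or the sizes of the basins of attraction. When $\alpha>0$, partly mixed equilibria can also be stable, and our theorems do not count them.

\section*{Supplementary Material}

Except in the proof of Theorem~\ref{thm:net}, $m$ is assumed large. We write the payoff array as a linear image, with operator norm at most $C$, of a standard Gaussian vector $g$. With an independent copy $g'$, set
\[
g_t=tg+\sqrt{1-t^2}\,g',\qquad T_tZ(g)=\E[Z(g_t)\mid g]\qquad(0\le t\le1).
\]
We use Slepian's inequality and Gaussian concentration and isoperimetry in their standard forms.

\subsection*{S1. Preliminaries and the first moment}

Let $X$ and $X'$ be the normalised payoffs built from $g$ and $g_t$. If $s$ and $s'$ agree in $k$ coordinates, then
\begin{equation}\label{eq:cov}
\E X_{ia}(s)X'_{jb}(s')=\frac tm\times
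\begin{cases}
\ind_{a=b}\bigl(k+(\alpha^2-1)\ind_{s_i=s_i'}\bigr),&i=j,\\
\tau\,\ind_{a=s_i'}\ind_{b=s_j},&i\ne j.
\end{cases}
\end{equation}
Hence, within one game, the covariance of two gaps of the same population does not depend on $\tau$, while
\begin{equation}\label{eq:gap}
\E\lambda_{ia}(s)\lambda_{jb}(s')=\frac\tau m\bigl(\ind_{s_i=s_i'}-\ind_{a=s_i'}\bigr)\bigl(\ind_{s_j=s_j'}-\ind_{b=s_j}\bigr)\qquad(i\ne j).
\end{equation}
The product of the two brackets is at most $1$, and it equals $1$ when $s=s'$. By Slepian's inequality, $\E N$ is nondecreasing in $\tau$. The same argument applies on a network.

We need two comparisons of measures. First, suppose that covariance matrices of order $p$ satisfy $\theta^{-1}\Sigma'\preceq\Sigma\preceq\theta\Sigma'$. Comparing densities on their common range gives, for every Borel set $E$,
\begin{equation}\label{eq:dens}
\PP\bigl(\mathcal N(0,\Sigma)\in E\bigr)\le\theta^{p}\,\PP\bigl(\mathcal N(0,\theta\Sigma')\in E\bigr).
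\end{equation}
Second, on a $d$-regular network, including the complete one, every event $E$ satisfies
\begin{equation}\label{eq:chi}
\PP_\tau(E)^2\le e^{Cmd(\tau-\tau')^2}\,\PP_{\tau'}(E)\qquad(|\tau|,|\tau'|\le\tfrac14).
\end{equation}
Indeed, after rotation each payoff pair consists of independent normals with variances $1\pm\tau$. The likelihood ratio of two centred normals whose variances have ratio $1+x$ has second moment $(1-x^2)^{-1/2}$. Multiply over the $n^2md/2$ pairs and apply Cauchy--Schwarz.

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Fix $s$, and let $z$ be the unit vector with $z_{ia}=m^{-1/2}\ind_{a=s_i}$. By~\eqref{eq:cov}, the covariance of $X(s)$ differs from $I+\tau zz^T$ by $O(1/m)$ in operator norm. For $\tau\ge-1/2$, apply~\eqref{eq:dens} in both directions with $\theta=1+O(1/m)$. We may then use the covariance $I+\tau zz^T$, at the cost of a bounded factor in the expectation and a factor $1+O(1/m)$ in $\kappa$.

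For independent standard normals $Y_1,\ldots,Y_n$, a Gaussian shift gives
\begin{equation}\label{eq:F}
F(v):=n\,\PP\Bigl(Y_1+v>\max_{a>1}Y_a\Bigr)=e^{-v^2/2}\,\E e^{vM}.
\end{equation}
Jensen's inequality and Gaussian concentration yield $e^{\mu v-v^2/2}\le F(v)\le e^{\mu v}$. For $\tau\ge0$, the expected count is $\E F(u-\kappa)^m$ with $u\sim\mathcal N(0,\tau/m)$. This is at most $e^{\mu^2m\tau/2}$. It is at least
\[
e^{\mu^2m\tau/2-\mu m\kappa}\,\E e^{-m(u+\mu\tau-\kappa)^2/2}\ge e^{\mu^2m\tau/2-C(1+m\tau^2)},
\]
by a further shift and Jensen's inequality.

For $-1/2\le\tau\le0$, let $M_i$ be independent copies of $M$. Using the density relative to the standard Gaussian, the expected count equals
\[
(1+\tau)^{-1/2}\,\E\exp\Bigl(\frac{\tau(\sum_iM_i)^2}{2(1+\tau)m}\Bigr)
\le\sqrt2\,\bigl(e^{-\mu^2m|\tau|/8}+e^{-\mu^2m/8}\bigr),
\]
where we split according to whether $\sum_iM_i\ge\mu m/2$. Monotonicity of $\E N$ covers $\tau<-1/2$.
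\end{proof}

\subsection*{S2. Lower bounds from an analytic second moment}

This step does not involve games. We use the Carbery--Wright inequality~\cite{CW}: there is an absolute constant $C_0$ such that every nonzero real polynomial $Q$ of degree at most $D\ge1$ in a standard Gaussian vector satisfies
\begin{equation}\label{eq:CW}
\PP\bigl(|Q|\le u\|Q\|_2\bigr)\le C_0Du^{1/D}\qquad(u>0).
\end{equation}
Step~3 below also uses the idea that a small Gaussian perturbation sees only low degrees, which is familiar from work on polynomial threshold functions~\cite{KM}.

\begin{lemma}\label{lem:analytic}
For $\delta,\varepsilon\in(0,1)$ there is $C=C(\delta,\varepsilon)$, independent of the dimension of $g$, with the following property. Let $Z=Z(g)\ge0$ be square integrable with $\E Z=1$, and put $\Psi(t)=\E Z(g)Z(g_t)$. Let $K\ge1$ and $L>0$. Suppose that a holomorphic function $\widetilde\Psi$ on the disc $|t-1|<\delta$ satisfies
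\[
|\widetilde\Psi|\le e^K\ \text{ on the disc},\qquad |\Psi-\widetilde\Psi|\le e^{-L}\ \text{ on }(1-\delta,1].
\]
\begin{enumerate}[(a)]
\item If $0<\eta\le1/2$ and $L\ge CK\log(1/\eta)$, then $\PP(T_\rho Z\ge\eta^{CK})\ge1-\varepsilon$ for some deterministic $\rho\in[1-\eta,1]$.
\item If $L\ge CK\log(2K)$, then $\PP\bigl(Z\ge(2K)^{-CK}\bigr)\ge1-\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Constants in this proof depend only on $\delta$ and $\varepsilon$. Let $Z=\sum_kZ^{(k)}$ be the decomposition by Hermite degree, and put $w_k=\|Z^{(k)}\|_2^2$. Then $\Psi(t)=\sum_kw_kt^k$ and $T_tZ=\sum_kt^kZ^{(k)}$.

\emph{Step 1: decay of the weights.}
Put $a=\delta/32$ and $h(y)=\widetilde\Psi(e^{-y})$. The function $h$ is holomorphic for $|y|<\delta/2$, so Cauchy's estimate gives $|h^{(j)}|\le j!\,(4/\delta)^je^K$ on $[0,a]$. Its $j$th finite difference at $0$ with step $a/j$ therefore has modulus at most $8^{-j}e^K$. For $j\ge1$, it follows that
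\[
2^{-j}\sum_{k\ge j/a}w_k\le\sum_kw_k(1-e^{-ak/j})^j
=\sum_{l=0}^j(-1)^l\binom jl\Psi(e^{-al/j})\le8^{-j}e^K+2^je^{-L}.
\]
Let $j_*=\lfloor L/\log16\rfloor$, which we may assume is positive. For $0\le j\le j_*$ we obtain $\sum_{k\ge j/a}w_k\le2e^K4^{-j}$; the case $j=0$ is the bound on $\Psi(1)$. With $Z_0=\sum_{k<j_*/a}Z^{(k)}$ and $R=2^a>1$, this gives
\begin{equation}\label{eq:weights}
\|Z-Z_0\|_2^2\le8e^{K-L/2},\qquad\sum_{k<j_*/a}w_kR^k\le8e^K .
\end{equation}

\emph{Step 2: the smoothed variable.}
Consider the random polynomial $f(z)=\sum_{k<j_*/a}z^kZ^{(k)}(g)$. It satisfies $f(0)=1$ and $f(\rho)=T_\rho Z_0$. Put $H=\log\max_{|z|\le R^{1/4}}|f(z)|\ge0$. Cauchy--Schwarz and~\eqref{eq:weights} give $\E e^H\le Ce^{K/2}$, so $\E H\le CK$.

By Jensen's formula, $f$ has at most $CH$ zeros $z_l$ in $|z|\le R^{1/8}$. The quotient $f(z)/\prod_l(z-z_l)$ has no zeros in that disc. Its modulus is at most $e^{CH}$ there, by the maximum principle on $|z|\le R^{1/4}$, and is at least $e^{-CH}$ at $0$. Harnack's inequality bounds its modulus below by $e^{-CH}$ on the unit disc. Writing $\log^-y=\max(0,-\log y)$, we conclude that
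\[
\log^-|f(\rho)|\le CH+\sum_l\log^-|\rho-z_l|\qquad(0\le\rho\le1).
\]
Each summand has average at most $\log(2e/\eta)$ over $\rho\in[1-\eta,1]$. By Fubini's theorem, some deterministic $\rho$ in this interval satisfies $\E\log^-|f(\rho)|\le CK\log(1/\eta)$. Markov's inequality gives a constant $A\ge1$, independent of $\eta\in(0,1/2]$, such that
\begin{equation}\label{eq:soft}
\PP\bigl(|T_\rho Z_0|<\eta^{AK}\bigr)\le\varepsilon/4 .
\end{equation}
By~\eqref{eq:weights}, the probability that $|T_\rho(Z-Z_0)|>\eta^{AK}/2$ is at most $32e^{K-L/2}\eta^{-2AK}$. Since $T_\rho Z\ge0$, part~(a) follows.

\emph{Step 3: removing the smoothing.}
Take $D=\lceil8AK\rceil$ and $\eta=c_0D^{-8}$, with $c_0$ a small constant. Choose $\rho$ as in~\eqref{eq:soft}. For fixed $g$, let $Q$ be the projection of $Z_0(g_\rho)$ onto Hermite degrees at most $D$ in $g'$. Then $\E[Q\mid g]=T_\rho Z_0$, so the conditional $L^2$ norm of $Q$ is at least $|T_\rho Z_0|$. Apply~\eqref{eq:CW} conditionally with $u=\eta^{D/8}$, and use~\eqref{eq:soft}. This gives
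\[
\PP\bigl(|Q|<\eta^{D/4}\bigr)\le\varepsilon/4+C_0c_0^{1/8}\le\varepsilon/2 .
\]
The part of $Z^{(k)}(g_\rho)$ of degree $l$ in $g'$ has squared norm $w_k\binom kl(1-\rho^2)^l\rho^{2(k-l)}$, and all these parts are orthogonal. Using $\PP(\mathrm{Bin}(k,p)\ge D)\le\binom kDp^D$ and $\binom kD(R-1)^D\le R^k$, we get
\[
\|Z_0(g_\rho)-Q\|_2^2\le8e^K\Bigl(\frac{2\eta}{R-1}\Bigr)^D\le(C\eta)^D,
\]
with $C$ independent of $c_0$. For small $c_0$, Chebyshev's inequality shows that $|Z_0(g_\rho)-Q|\le\eta^{D/4}/4$ outside an event of probability $\varepsilon/4$. By~\eqref{eq:weights}, the same holds for $|Z(g_\rho)-Z_0(g_\rho)|$ when $L\ge CK\log(2K)$. Thus $Z(g_\rho)\ge\eta^{D/4}/2\ge(2K)^{-CK}$ with probability at least $1-\varepsilon$. Since $g_\rho$ has the law of $g$, part~(b) follows.
\end{proof}

\subsection*{S3. Continuation of the second moment}

\begin{lemma}\label{lem:second}
There are constants $\delta,\tau_0,C>0$ such that the following holds whenever $C/m\le\tau\le\tau_0$ and $0\le\kappa\le4\tau^2$. The variable $Z=N(\kappa)/\E N(\kappa)$ admits a function $\widetilde\Psi$ as in Lemma~\ref{lem:analytic}, with
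\[
K=C(1+m\tau^2),\qquad L=\mu^2m\tau/4 .
\]
\end{lemma}

\begin{proof}
Let $(Y,Y')$ be centred Gaussian in $\mathbb R^{2n}$ with covariance
$\Sigma(\rho)=\bigl(\begin{smallmatrix}I&\rho I\\ \rho I&I\end{smallmatrix}\bigr)$.
Let $S(\rho)$ be the probability that $Y$ and $Y'$ attain their maxima at the same index. By Hermite expansion, $S$ is a power series with nonnegative coefficients. Also $S(0)=1/n$, $S(1)=1$, and
\begin{equation}\label{eq:S}
1-S(\rho)\ge4^{1-n}\frac{\arccos\rho}{\pi}\ge c\sqrt{1-\rho}\qquad(0\le\rho\le1).
\end{equation}
To see this, note that $Y_1-Y_2$ and $Y_1'-Y_2'$ have opposite signs with probability $\arccos(\rho)/\pi$. Independently, with probability at least $4^{1-n}$, both $Y_1+Y_2$ and $Y_1'+Y_2'$ are positive and all remaining coordinates are negative. It follows from~\eqref{eq:S} that $S$ is strictly convex. It has exactly one fixed point $q\in(0,1)$, and $S'(q)<1$.

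The quantity $(\E N(\kappa))^2\Psi(t)$ is the expected number of pairs $(s,s')$ with $s$ counted by $N(\kappa)$ in the game $g$ and $s'$ counted in the game $g_t$. Call a pair \emph{near} if its Hamming distance is less than $\varepsilon_0m$, and \emph{far} otherwise. Here $\varepsilon_0<(1-q)/2$ is a small constant.

\emph{Step 1: near pairs.}
At zero payoff correlation, different populations have independent payoffs. By~\eqref{eq:cov} and~\eqref{eq:S}, the expected number of pairs of stable vertices at distance $j$ is then at most
\[
\binom mjS\Bigl(1-\frac j{m-1+\alpha^2}\Bigr)^{m-j}\le e^{-c\sqrt{jm}}\qquad(1\le j<\varepsilon_0m),
\]
uniformly in $t\in[0,1]$, provided $\varepsilon_0$ is small.

For $0\le\tau\le1/2$, the joint covariance of the two payoff arrays lies between $1-\tau$ and $1+\tau$ times its value at zero correlation. The same is true for the $2nm$-dimensional vector $(X(s),X'(s'))$. Stability is invariant under scaling, so by~\eqref{eq:dens} the preceding bound increases by a factor of at most $e^{4nm\tau}$. For a large constant $C_1$, near pairs with $j>C_1m\tau^2$ therefore contribute at most $\sum_{j\ge1}e^{-c\sqrt{jm}/2}\le1$.

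A Hamming ball of radius $y\in(0,m]$ contains at most $(enm/y)^y$ profiles. The remaining near pairs thus contribute at most $e^{Cm\tau^2\log(1/\tau)}\E N(\kappa)$. By Lemma~\ref{lem:mean}, the total near contribution is at most $e^{-L}(\E N(\kappa))^2$ if $\tau$ is small and $m\tau$ is large. It remains to continue and bound the far contribution.

\emph{Step 2: a formula for far pairs.}
We use Gaussian densities with a complex mean $h$ and a complex symmetric covariance whose real part is positive definite. They are defined on real space by the usual formula and have the usual Fourier transform. Their integrals over fixed sets are holomorphic in the parameters. Their $L^1$ norms are at most $Ce^{C|h|^2}$ when the dimension is fixed and the covariance ranges over a compact set.

Let $\mathbf e_a$ be the coordinate vectors of $\mathbb R^n$. For $v\in\mathbb C^4$, put
\[
h_{ab}(v)=(v_1\mathbf e_a+v_3\mathbf e_b,\ v_2\mathbf e_b+v_4\mathbf e_a).
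\]
Let $p_{ab}(\rho,v)$ be the integral of the density with mean $h_{ab}(v)$ and covariance $\Sigma(\rho)$ over the set $\{(y,y'):\arg\max y=a,\ \arg\max y'=b\}$. Define $A=\sum_ap_{aa}$ and $B=\sum_{a\ne b}p_{ab}$. Then
\begin{equation}\label{eq:AB}
A(\rho,0)=S(\rho),\qquad B(\rho,0)=1-S(\rho),\qquad\nabla_v(A+B)(\rho,0)=(\mu,\mu,0,0).
\end{equation}
For the last identity, first take real parameters. If only $v_1$ is nonzero, summing over $b$ gives $A+B=F(v_1)$, and $F'(0)=\mu$ by~\eqref{eq:F}. If only $v_3$ is nonzero, summing over $a$ gives $A+B=1$. The cases of $v_2$ and $v_4$ are symmetric, and the identities extend analytically.

Let $\zeta_1,\zeta_2$ be standard real normals and $\zeta$ a standard complex normal, all independent. Set
\[
u=\sqrt{\tau/m}\,(\zeta_1,\zeta_2,t\zeta,\bar\zeta),\qquad v=u-(\kappa,\kappa,0,0).
\]
The only nonzero moments $\E u_lu_{l'}$ are $\E u_1^2=\E u_2^2=\tau/m$ and $\E u_3u_4=t\tau/m$. Hence the random means $h_{s_is_i'}(u)$ reproduce all between-population covariances of $(X(s),X'(s'))$ in~\eqref{eq:cov}. Suppose that $s$ and $s'$ agree in $k\le(1-\varepsilon_0)m$ coordinates. The covariance left over at population $i$ has the form
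\[
\Sigma(tk/m)+m^{-1}\Delta_{s_is_i'}(t),
\]
where the matrices $\Delta_{ab}(t)$ are affine in $t$, bounded, and independent of $k$. Its real part is uniformly positive definite for $|t-1|\le\varepsilon_0/2$.

Let $A_m(x)$ and $B_m(x)$ be defined like $A(tx,v)$ and $B(tx,v)$, with these corrections to the covariances. For real $t\le1$ in this range, the expected number of far pairs equals $\E\,\Xi(t,v)$, where
\begin{equation}\label{eq:Xi}
\Xi(t,v)=\sum_{0\le k\le(1-\varepsilon_0)m}\binom mkA_m(k/m)^kB_m(k/m)^{m-k}.
\end{equation}
Indeed, average the product of the $m$ densities with means $h_{s_is_i'}(u)$ over $u$. The result has the same Fourier transform as the law of $(X(s),X'(s'))$. Fubini's theorem applies because $\E e^{Cm|u|^2}<\infty$ for small $\tau$. Replacing $u$ by $v$ imposes the margin $\kappa$, and summing over pairs gives~\eqref{eq:Xi}.

\emph{Step 3: a complex saddle point.}
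We claim that, for a small constant $\delta$,
\begin{equation}\label{eq:claim}
|\Xi(t,v)|\le C\exp\bigl(m\mu\re(v_1+v_2)+Cm|v|^2\bigr)\qquad(|t-1|<\delta,\ v\in\mathbb C^4).
\end{equation}
For $|v|\ge\delta$, this follows from $|A_m|,|B_m|\le Ce^{C|v|^2}$ by enlarging $C$. For $|v|<\delta$, the functions $A$ and $B$ stay away from zero, and $A_m,B_m$ differ from them by $O(1/m)$. Define
\[
\Phi(x)=x\log\frac{A(tx,v)}x+(1-x)\log\frac{B(tx,v)}{1-x}.
\]
At $(t,v)=(1,0)$, this is minus the relative entropy of Bernoulli$(x)$ with respect to Bernoulli$(S(x))$. It is negative on $[0,1-\varepsilon_0]\setminus\{q\}$, and
\[
\Phi(q)=\Phi'(q)=0,\qquad\Phi''(q)=-\frac{(1-S'(q))^2}{q(1-q)}<0 .
\]
Let $\mathcal R$ be the rectangle $|\re x-q|\le r_0$, $|\im x|\le r_0/2$. Choose $r_0$, then $c_1\in(0,r_0)$, then $\delta$ sufficiently small. By continuity and the implicit function theorem, the following hold for $|t-1|,|v|\le2\delta$.
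\begin{itemize}
\item $\Phi$ is holomorphic near $\mathcal R$, with $\re\Phi''\le-c_1$ and $\re\Phi\le r_0$ there.
\item $\re\Phi\le-c_1$ near the vertical sides of $\mathcal R$ and on $[0,1-\varepsilon_0]\setminus\mathcal R$.
\item $\Phi$ has a critical point $x_*(t,v)$ within $r_0/4$ of $q$. This point and the value $\Lambda(t,v)=\Phi(x_*)$ are holomorphic in $(t,v)$, and $|\Lambda|\le c_1/2$.
\end{itemize}

The terms of~\eqref{eq:Xi} with $k/m\notin\mathcal R$ sum to $O(me^{-c_1m})$. Interpolating the binomial coefficient by gamma functions, write the other terms as $f(k/m)$. By Stirling's formula, $f$ is holomorphic near $\mathcal R$ and satisfies $|f|\le Cm^{-1/2}e^{m\re\Phi}$.

Move the vertical sides by $O(1/m)$ so that they cross the real axis at points $x_-<x_+$ with $mx_\pm\in\mathbb Z+\frac12$. On the upper and lower halves of the boundary, $\cot(\pi mx)=\mp\mathrm i+O(e^{-2\pi m|\im x|})$. The residue theorem gives
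\[
\sum_{x_-<k/m<x_+}f(k/m)=\frac m{2\mathrm i}\oint f(x)\cot(\pi mx)\,dx
=m\int_{x_-}^{x_+}f(x)\,dx+O(me^{-c_1m}).
\]
Shift the last integral to the horizontal line through $x_*$; the vertical pieces add an error of the same order. On that line, $\re\Phi(x_*+y)\le\re\Lambda-c_1y^2/2$. Integration gives $|\Xi(t,v)|\le Ce^{m\re\Lambda(t,v)}$.

At $v=0$, the point $x_*$ is the solution of $x=S(tx)$ near $q$. Indeed, at this solution $A=x$ and $B=1-x$, so $\Phi'=\partial_x(A+B)=0$. The same equalities and~\eqref{eq:AB} give
\[
\Lambda(t,0)=0,\qquad\nabla_v\Lambda(t,0)=\nabla_v(A+B)=(\mu,\mu,0,0).
\]
Taylor's theorem now proves~\eqref{eq:claim}.

\emph{Step 4: averaging.}
For small $\tau$, Gaussian integration of~\eqref{eq:claim} gives
\[
\E|\Xi(t,v)|\le C\exp\Bigl(\frac{\mu^2m\tau}{1-C\tau}+Cm\tau^2\Bigr).
\]
The same bound provides domination, so $\widetilde\Psi(t)=\E\,\Xi(t,v)/(\E N(\kappa))^2$ is holomorphic for $|t-1|<\delta$. Lemma~\ref{lem:mean} gives $|\widetilde\Psi|\le e^{C(1+m\tau^2)}$, and Step~1 bounds $\Psi-\widetilde\Psi$.
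\end{proof}

\subsection*{S4. Repairing approximate equilibria}

For constant $\tau$, the factor $\log(2K)$ in Lemma~\ref{lem:analytic}(b) is too costly. We therefore start from part~(a). Step~2 below adapts Talagrand's estimate for adding one perceptron constraint~\cite{Talagrand}; see also~\cite{NS}.

\begin{lemma}\label{lem:repair}
There is a constant $\tau_*>0$ such that, for $(\log m)^{-2}\le\tau\le\tau_*$, with probability at least $1-2e^{-\tau^{20}m/2}$,
\[
\log N(\tau^2)\ge\tfrac12\mu^2m\tau-Cm\tau^2\log(1/\tau)\ge\tfrac14\mu^2m\tau .
\]
\end{lemma}

\begin{proof}
Take $\tau_*$ sufficiently small throughout. Write $\beta=\sqrt{1-\tau^6}\,\beta^{(1)}+\tau^3\beta^{(2)}$, where the two games are independent, have the same $\alpha$, and have correlations $\tau/(1-\tau^6)$ and $0$.

\emph{Step 1: many approximate equilibria.}
In this step all quantities refer to $\beta^{(1)}$. Put $\kappa=4\tau^2$ and $\eta=\tau^{20}$. Lemmas~\ref{lem:mean}, \ref{lem:analytic}(a) and~\ref{lem:second} give $\rho\in[1-\eta,1]$ such that, with probability at least $1/2$,
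\[
T_\rho N(\kappa)\ge2e^{\ell_0},\qquad\ell_0=\tfrac12\mu^2m\tau-Cm\tau^2\log(1/\tau)>0 .
\]
Let $\mathcal D(s)$ be the Euclidean norm of the vector $((\kappa-\lambda_{ia}(s))_+)_{i,a}$. For each $s$, it is a $C$-Lipschitz function of $g$. Let $\lambda'$ denote the gaps built from $g'$. If $s$ is counted by $N(\kappa)$ in the game $g_\rho$, then $\mathcal D(s)\le3\sqrt\eta\,\|\lambda'(s)\|$. Moreover, $\|\lambda'(s)\|\le C\sqrt m$ except with probability $n^{-m}$. Profiles with $\mathcal D(s)>C\sqrt{\eta m}$ therefore contribute at most $1$ in total to $T_\rho N(\kappa)$.

With probability at least $1/2$, then, at least $e^{\ell_0}$ profiles satisfy $\mathcal D(s)\le C\sqrt{\eta m}$. Enlarge this event by distance $\sqrt{\eta m}$ in $g$. By Gaussian isoperimetry, the same statement with a larger $C$ holds with probability at least $1-e^{-\eta m/2}$. Condition on such a game $\beta^{(1)}$.

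For each of these profiles, set $k_i=\lceil\max_{a\ne s_i}(3\tau^2-\lambda_{ia}(s))_+\rceil$. If $k_i\ge1$, then $y=\max_a(\kappa-\lambda_{ia}(s))$ exceeds $\tau^2$, and $k_i\le y+1\le2y/\tau^2$. Hence
\[
\sum_ik_i^2\le4\tau^{-4}\mathcal D(s)^2\le\tau^{15}m .
\]
There are at most $e^{\tau^2m}$ nonnegative integer vectors with sum at most $\tau^{15}m$. We can thus fix a set of at least $e^{\ell_0-\tau^2m}$ of these profiles that share one vector $(k_i)$.

\emph{Step 2: the cost of one constraint.}
Let $\sigma^2=(m-1+\alpha^2)/m$. Put $Y_{ia}(s)=\pm X^{(2)}_{ia}(s)/\sigma$, with the plus sign exactly when $a=s_i$. These are $nm$ independent Gaussian processes with unit variances, and $\lambda^{(2)}_{ia}=\sigma(Y_{is_i}+Y_{ia})$. Impose, one at a time, the $nm$ constraints
\[
Y_{ia}(s)\ge b_i,\qquad
b_i=\begin{cases}-1/(2\tau),&k_i=0,\\ k_i/\tau^3,&k_i\ge1.\end{cases}
\]
Since $\lambda^{(1)}_{ia}(s)\ge3\tau^2-k_i$, every surviving profile has all its gaps in $\beta$ larger than $\tau^2$.

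At a given step, let $\phi$ be the fraction of the current set that survives, and define the loss $\ell=\min\{\log(1/\phi),\tau^2m\}$. Stop, setting later losses to zero, once the total loss reaches $\tau^2m$. The following estimates are conditional on the earlier steps.

Before stopping, the current set has size at least $e^{\ell_0-2\tau^2m}$. By the bound on Hamming balls, two independent uniform samples from it lie within distance $2\tau^2m$ with probability at most $e^{-3\tau^2m}$. At larger distances, \eqref{eq:cov} shows that the values of $Y_{ia}$ have correlation at most $1-\tau^2$. Take $J$ independent samples, where $2\le J\le e^{\tau^2m}$ and $\tau\sqrt{\log J}\ge2b_i$. With independent standard normals $\zeta_0,\ldots,\zeta_J$, Slepian's inequality gives
\[
\tfrac14\PP(\phi\le1/J)\le\E(1-\phi)^J
\le J^2e^{-3\tau^2m}+\PP\Bigl(\sqrt{1-\tau^2}\,\zeta_0+\tau\max_{1\le l\le J}\zeta_l<\tfrac\tau2\sqrt{\log J}\Bigr)
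\le CJ^{-\tau^2/8}.
\]
For the last bound, use $\PP(\max_l\zeta_l<\sqrt{\log J})\le C/J$ and the Gaussian tail of $\zeta_0$. Taking $J=\lfloor e^w\rfloor$, we find $\PP(\ell\ge w)\le Ce^{-\tau^2w/8}$ for $w\ge1+4(b_i)_+^2/\tau^2$; this is trivial when $w>\tau^2m$. With $\gamma=\tau^2/32$, integration yields
\begin{equation}\label{eq:loss}
\E e^{2\gamma\ell}\le Ce^{(b_i)_+^2/4}.
\end{equation}

\emph{Step 3: the total cost.}
If $k_i\ge1$, then~\eqref{eq:loss} gives $\E e^{\gamma\ell}\le e^{k_i^2/\tau^6}$. If $k_i=0$, then $\E(1-\phi)\le e^{-1/(8\tau^2)}$, so $\PP(\ell>\tau^3)\le2\tau^{-3}e^{-1/(8\tau^2)}$. Cauchy--Schwarz and~\eqref{eq:loss} then give
\[
\E e^{\gamma\ell}\le e^{\gamma\tau^3}+C\tau^{-3/2}e^{-1/(16\tau^2)}\le e^{\tau^5}.
\]
Multiplying these conditional bounds, the total loss reaches $\tau^2m$ with probability at most
\[
\exp\bigl(-\tau^4m/32+n\tau^5m+n\tau^9m\bigr)\le e^{-\tau^5m}.
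\]
Otherwise no loss was truncated, and at least $e^{\ell_0-2\tau^2m}$ profiles survive.
\end{proof}

\subsection*{S5. Increasing the correlation}

\begin{lemma}\label{lem:compare}
For $0\le\tau'\le\tau\le1$, $\kappa>0$ and $y>0$,
\[
\E_\tau e^{-N(\kappa/4)/y}\le\E_{\tau'}e^{-N(\kappa)/y}+(m+1)e^{-m\kappa^2/32}.
\]
\end{lemma}

\begin{proof}
Let $\xi_0,\ldots,\xi_m$ be independent $\mathcal N(0,(\tau-\tau')/m)$ variables, independent of the games. Consider the Gaussian arrays
\[
U_{sia}=\lambda^{\tau}_{ia}(s)+\xi_i,\qquad U'_{sia}=\lambda^{\tau'}_{ia}(s)+\xi_0,
\]
where superscripts indicate the correlation. By~\eqref{eq:gap}, every entry of $\operatorname{Cov}U-\operatorname{Cov}U'$ is nonpositive. The entry vanishes when its two indices have the same population or the same profile.

Choose a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,\kappa/2]$ and $1$ on $[3\kappa/4,\infty)$. Put
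\[
W(U)=\sum_s\prod_i\prod_{a\ne s_i}\chi(U_{sia}),\qquad G=e^{-W/y}.
\]
For indices $p,p'$ belonging to different profiles, $\partial_p\partial_{p'}G=y^{-2}G\,\partial_pW\,\partial_{p'}W\ge0$. Taking $U$ and $U'$ independent, Gaussian integration by parts gives
\[
\E G(U)-\E G(U')=\frac12\int_0^1\sum_{p,p'}(\operatorname{Cov}U-\operatorname{Cov}U')_{pp'}\,
\E\,\partial_p\partial_{p'}G\bigl(\sqrt\theta\,U+\sqrt{1-\theta}\,U'\bigr)\,d\theta\le0 .
\]
If $\xi_i\le\kappa/4$ for all $i\ge1$, then $W(U)\le N(\kappa/4)$ in the first game. If $\xi_0\ge-\kappa/4$, then $W(U')\ge N(\kappa)$ in the second. Each of these $m+1$ conditions fails with probability at most $e^{-m\kappa^2/32}$.
\end{proof}

\subsection*{S6. Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
The upper bound follows from Lemma~\ref{lem:mean} and Markov's inequality. For the lower bounds, we may pass to subsequences and consider three ranges.

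Suppose that $\tau\le(\log m)^{-2}$. Since $m\tau\to\infty$, the quantity $K=C(1+m\tau^2)$ satisfies $K\log(2K)=o(m\tau)$. For each $\varepsilon>0$, Lemmas~\ref{lem:mean}, \ref{lem:analytic}(b) and~\ref{lem:second} give $\log N\ge(\frac12\mu^2-o(1))m\tau$ with probability at least $1-\varepsilon$.

For $(\log m)^{-2}\le\tau\le\tau_*$, all the required lower bounds are contained in Lemma~\ref{lem:repair}.

For $\tau_*\le\tau\le1$, apply Lemma~\ref{lem:compare} with $\tau'=\tau_*$, $\kappa=\tau_*^2$ and $y=e^{\mu^2m\tau_*/8}$. By Lemma~\ref{lem:repair}, $\PP_{\tau_*}(N(\kappa)<y^2)\le e^{-cm}$. Therefore
\[
\PP_\tau\bigl(N(\kappa/4)\le y\bigr)\le e\,\E_\tau e^{-N(\kappa/4)/y}
\le e\bigl(e^{-y}+e^{-cm}+(m+1)e^{-m\kappa^2/32}\bigr).
\]
This is exponentially small in $m$, which proves (i) and (iii) in the last range.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Theorem~\ref{thm:count} and Lemma~\ref{lem:mean} show that the two conditions are sufficient. There is also a constant $T$ such that, for all large $m$,
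\[
\PP_{T/m}(N\ge r)\ge\tfrac12,\qquad\PP_{-T/m}(N=0)\ge\tfrac12 .
\]
The second inequality follows from Lemma~\ref{lem:mean}. For the first, apply Lemmas~\ref{lem:analytic}(b) and~\ref{lem:second} with $\varepsilon=1/2$. Once $m\ge T^2$, the parameter $K$ is bounded independently of $T$, whereas $L$ and $\log\E N$ grow linearly in $T$.

Now suppose that $m\tau$ is bounded along a subsequence. By~\eqref{eq:chi}, both $\PP_\tau(N\ge r)$ and $\PP_\tau(N=0)$ stay bounded away from zero along it. Every subsequence has a further subsequence on which $m\tau$ is bounded or tends to $+\infty$ or $-\infty$. Both conditions are therefore necessary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Let $P$ be the adjacency matrix divided by $d+\alpha^2$, so that $\|P\|\le1$ and $\operatorname{tr}P=0$. Fix a profile and divide its payoffs by $\sqrt{d+\alpha^2}$. The payoffs of the strategies in use have covariance $I+\tau P$. All other payoffs are standard normals, independent of these and of each other. With $\mathbf M=(M_1,\ldots,M_m)$ a vector of independent copies of $M$, we obtain, for $|\tau|\le1/2$,
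\[
\E_\tau N=\frac{\E\exp\bigl(\frac12\mathbf M^T[I-(I+\tau P)^{-1}]\mathbf M\bigr)}{\sqrt{\det(I+\tau P)}}
\le e^{m\tau^2}\,\E\prod_{\{i,j\}\text{ edge}}\exp\Bigl(\frac{\tau M_iM_j}{d+\alpha^2}\Bigr).
\]
Here we used $1-(1+x)^{-1}\le x$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

Finner's inequality~\cite{Finner} states that $\E\prod_ef_e\le\prod_e(\E f_e^d)^{1/d}$ for nonnegative functions of independent variables, provided that each variable enters at most $d$ of the functions. With $\tilde\tau=\tau d/(d+\alpha^2)$, it gives
\[
\E_\tau N\le e^{m\tau^2}\bigl(\E e^{\tilde\tau M_1M_2}\bigr)^{m/2}.
\]
Since $\log\E e^{xM_1M_2}=\mu^2x+O(x^2)$ near zero, there is $c_1\in(0,1/4)$ such that $\E_\tau N\le e^{-c_1m|\tau|}$ for $-c_1\le\tau\le0$.

Fix $b\in(0,c_1]$. If $\tau\le-b/d$, monotonicity gives $\E_\tau N\le e^{-c_1bm/d}$. If $|\tau|\le b/d$, then~\eqref{eq:chi} with $\tau'=-b/d$ gives
\[
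\PP_\tau(N\ge1)^2\le\exp\bigl((4Cb^2-c_1b)m/d\bigr).
\]
Choosing $b$ small completes the proof.
\end{proof}

\end{document}
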